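# Selection with Asymmetric Affinities: When Replicator Dynamics Finds Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

In game-theoretic grouping with binary affinities, the groups are the saturated doubly-linked cliques of a directed graph, and they are sought with replicator dynamics. Without symmetry this dynamics need not converge, and little is known about what it selects. In this paper we prove a global selection theorem. Let $\omega$ be the size of the largest doubly-linked clique, and let the self-affinity $\alpha\in(1/2,1)$ satisfy $\omega(1-\alpha)(1+2\alpha)<1$. Then, under payoff noise of any fixed positive intensity, the population almost surely concentrates on doubly-linked cliques for all but a vanishing fraction of the time. The condition does not involve the number of elements, and the theorem extends to nearly binary weights. For binary affinities under the same condition, almost every convergent noise-free trajectory ends at a saturated clique. If the affinities are binary and the one-way edges form no directed cycle, as in nearest-neighbor graphs, the noisy dynamics almost surely selects a single saturated clique for every $\alpha\in(0,1)$.

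## 1. Introduction

Pairwise grouping has two parts: a definition of a group, and a process that extracts one. For symmetric affinities the dominant-set framework supplies both [14]. Groups are local maximizers of the average affinity, and replicator dynamics increases this average. Torsello, Rota Bulò and Pelillo [16] carried the definition over to asymmetric affinities by identifying groups with evolutionary stable strategies (ESS's). For a directed graph with self-affinity $1/2<\alpha<1$, they proved that the ESS's correspond to the saturated doubly-linked cliques.

The extraction process does not carry over so easily. A convergent interior trajectory ends at a Nash equilibrium, but three elements already suffice for perpetual cycling [12], and a stable equilibrium of an asymmetric game need not be an ESS. Accordingly, convergence to an ESS appears in [16] only as a hope. Nothing there excludes a limit cycle or a chaotic attractor on which incompatible elements coexist forever.

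The closest results concern equilibria only. Combinatorial threshold-linear networks use the same matrices, up to an affine change, with a different dynamics, and their stable fixed points were conjectured to be the saturated cliques [3]. Geneson [5] disproved this in general and proved it when a parameter exceeds a threshold that grows with the number of vertices. Liu [11] showed that no constant threshold suffices. For noisy replicator and population dynamics there are general criteria for coexistence and extinction [1, 2, 7, 8]. They assume definiteness of the game, or require knowledge of its boundary equilibria or stationary laws. Neither is available for an arbitrary digraph.

In this paper we show that, when $\alpha$ is large enough in terms of the largest clique, only cliques can carry a stationary law of the noisy dynamics (Theorem 1). We take a smallest non-clique that carries one, so that all stationary laws on its boundary are known. The Motzkin–Straus inequality [13] then produces an average Lyapunov function which forces that boundary to attract, a contradiction. The passage from such a function to extinction is a standard technique [1, 2, 7]. Our contribution is the induction and the construction of the function.

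We complement this with a noise-free guarantee for arbitrary real affinities (Theorem 2) and with two results on convergence to an ESS (Theorems 3 and 4).

## 2. Grouping as a noisy selection process

Let $G=(O,E)$ be a loopless digraph on $O=\{1,\dots,n\}$. For $j\ne i$, we say that $j$ *supports* $i$ if $(j,i)\in E$, and that $j$ *opposes* $i$ otherwise. Two elements are *doubly linked* if each supports the other. From now on a *clique* is a nonempty set of pairwise doubly-linked elements, and $\omega$ is the largest size of a clique. A clique is *saturated* if every outside element is opposed by one of its members.

A matrix $B$ is *nearly binary* for $G$, with tolerance $\eta\ge0$, if
$$b_{ii}=\alpha,\qquad 1-\eta\le b_{ij}\le1\ \text{ if } j \text{ supports } i,\qquad b_{ij}\le0\ \text{ if } j\text{ opposes } i .$$
It is *binary* if these off-diagonal entries equal $1$ and $0$, respectively, in which case we take $\eta=0$. This is the payoff matrix of [16]. A prime denotes transposition, and we put
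$$\beta=1-\alpha,\qquad M=\mathbf 1\mathbf 1'-B,\qquad \theta=\omega\beta(3-2\beta)=\omega(1-\alpha)(1+2\alpha).$$
Thus $m_{ii}=\beta$, while $0\le m_{ij}\le\eta$ if $j$ supports $i$ and $m_{ij}\ge1$ if $j$ opposes $i$.

Let $\Delta$ be the standard simplex. The face spanned by $S\subseteq O$ is $\Delta_S$, and the *open face* $\Delta_S^\circ$ consists of the points with support exactly $S$. The replicator equations are
$$\dot x_i=x_i\big((B\mathbf x)_i-\mathbf x'B\mathbf x\big).\tag{1}$$
Adding white noise of intensity $\sigma>0$ to the payoffs gives the model of Fudenberg and Harris [4]:
$$X_i=\frac{e^{Y_i}}{\sum_je^{Y_j}},\qquad dY=BX\,dt+\sigma\,dW,\tag{2}$$
where $W$ is a standard Brownian motion. On $\Delta_S^\circ$ only the coordinates in $S$ are used.

For $C\subseteq O$ let $s_C(\mathbf x)=\sum_{i\in C}x_i$. When this is positive, let $\mathbf z=(x_i/s_C(\mathbf x))_{i\in C}$. By Itô's formula, $\log s_C(X)$ has bounded diffusion coefficients and drift
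$$g_C(\mathbf x)=g_0(\mathbf x)-\sum_{i\in C}z_i(M\mathbf x)_i+\frac{\sigma^2}2\big(1-\|\mathbf z\|^2\big),\tag{3}$$
where $g_0(\mathbf x)=\mathbf x'M\mathbf x-\frac{\sigma^2}2(1-\|\mathbf x\|^2)$. In particular, $\log X_i$ has drift $g_i=g_0-(M\mathbf x)_i$.

We write $\nu(f)=\int f\,d\nu$ and use three standard facts (see [1, 8]).

**(F1)** The process $X$ is a Feller diffusion on $\Delta$, and each open face is invariant. On an open face its transition laws have positive densities, by Girsanov's theorem. Hence $\Delta_S^\circ$ carries at most one stationary law $\nu_S$, this law has a positive density, and every stationary law is a mixture of the $\nu_S$.

**(F2)** Almost surely, every limit point of the *occupation measures* $\frac1T\int_0^T\delta_{X(t)}dt$ as $T\to\infty$ is stationary. So is every limit of their expectations, even if the starting point varies with $T$. From an interior start, the pathwise limit points almost surely satisfy $\nu(g_i)\le0$ for all $i$, because $\log X_i\le0$.

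**(F3)** If $\nu_S$ exists and $C$ meets $S$, then $\nu_S(g_C)=0$. Indeed, under stationarity $\log s_C(X(T))/T\to0$ in probability, and $g_C$ is bounded. In particular, the mean $\mathbf p$ of $\nu_S$ satisfies $(M\mathbf p)_i=\nu_S(g_0)$ for all $i\in S$.

## 3. Characterization of the surviving sets

We begin with nearly binary affinities, where we obtain a combinatorial description. We then turn to arbitrary matrices, where a quantitative bound on coherency remains.

### 3.1. Nearly binary affinities

Throughout this subsection we assume
$$\tfrac12<\alpha<1\qquad\text{and}\qquad\theta+\frac{\omega\eta}{\beta}<1.\tag{4}$$
For binary affinities, (4) holds whenever $1-1/(3\omega)\le\alpha<1$.

Each clique $K$ has an equilibrium of its own. Since $\omega\eta<\beta$, the equations $(M\mathbf r)_i=\beta$, $i\in K$, have a unique solution $\mathbf r^K$ supported in $K$. It is the fixed point of the contraction $r_i\mapsto1-\beta^{-1}\sum_{j\ne i}m_{ij}r_j$ of $[0,1]^K$, so
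$$\theta<r_i^K\le1\qquad(i\in K).\tag{5}$$
Put $\mathbf x^K=\mathbf r^K/\mathbf 1'\mathbf r^K$. In the binary case this is the characteristic vector of $K$.

For $i\notin K$ we have $(M\mathbf r^K)_i>\theta>\beta$ if a member of $K$ opposes $i$, and $(M\mathbf r^K)_i\le\omega\eta<\beta$ otherwise. Hence $\mathbf x^K$ is a Nash equilibrium exactly when $K$ is saturated. It is then an ESS, since the restriction of $M+M'$ to $K$ is positive definite by diagonal dominance.

If $\nu_K$ exists, then (F3) shows that its mean is $\mathbf x^K$ and that
$$\nu_K(g_0)=\frac{\beta}{\mathbf 1'\mathbf r^K}\ge\frac\beta\omega,\qquad
\nu_K(g_i)=\frac{\beta-(M\mathbf r^K)_i}{\mathbf 1'\mathbf r^K}=(B\mathbf x^K)_i-(\mathbf x^K)'B\mathbf x^K.\tag{6}$$

**Theorem 1** *Let $B$ be nearly binary, assume (4), and let $\sigma>0$. Then $\Delta_S^\circ$ carries no stationary law of (2) unless $S$ is a clique. Consequently, from every interior starting point, almost surely*
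$$\frac1T\int_0^TX_i(t)X_j(t)\,dt\longrightarrow0$$
*for all distinct $i,j$ that are not doubly linked. Moreover, almost surely, every limit point of the occupation measures is a mixture $\sum_K\pi_K\nu_K$ over cliques, with*
$$\sum_K\pi_K\big((B\mathbf x^K)_i-(\mathbf x^K)'B\mathbf x^K\big)\le0\qquad\text{for all }i\in O.\tag{7}$$

The proof rests on a bound for the total weight of those elements that oppose someone. For $S\subseteq O$, let $C(S)$ be the set of members of $S$ that oppose a member of $S$. The following lemma is akin to the bound on fractional domination in [6].

**Lemma 1** *If $\mathbf r\ge0$ is supported in $S$ and $(M\mathbf r)_i\le\beta$ for all $i\in S$, then $\sum_{j\in C(S)}r_j\le\theta$.*

**Proof.** Let $\mathbf u$ be the restriction of $\mathbf r$ to $C(S)$, and let $R=\mathbf 1'\mathbf u$. If $j$ opposes $i\in S$, then $r_j\le(M\mathbf r)_i\le\beta$. Hence $\|\mathbf u\|^2\le\beta R$.

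The Motzkin–Straus inequality [13] says that the sum of $u_iu_j$ over ordered doubly-linked pairs is at most $(1-1/\omega)R^2$. Every other pair of distinct elements has $m_{ij}+m_{ji}\ge1$. Since $M\ge0$ and $\beta<1/2$,
$$\beta R\ \ge\ \mathbf u'M\mathbf u\ \ge\ \beta\|\mathbf u\|^2+\frac12\Big(\frac{R^2}\omega-\|\mathbf u\|^2\Big)\ \ge\ \frac{R^2}{2\omega}-\Big(\frac12-\beta\Big)\beta R .$$
This gives $R\le\omega\beta(3-2\beta)$. □

**Proof of Theorem 1.** Suppose that $\nu_S$ exists for some non-clique $S$, and take $S$ minimal. Every stationary law on the relative boundary $\partial\Delta_S$ is then a mixture of laws $\nu_K$ of cliques $K\subset S$. Put $C=C(S)$, which is nonempty.

*Choice of weights.* Consider the vectors $\big((M\mathbf r^K)_i-\beta\big)_{i\in S}$, where $K\subset S$ ranges over the cliques meeting $C$. No convex combination of them is nonpositive. Otherwise the same combination $\mathbf r$ of the $\mathbf r^K$ would satisfy the hypothesis of Lemma 1, whereas $\sum_{j\in C}r_j>\theta$ by (5).

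Separating their convex hull from the nonpositive orthant, we obtain $\xi\ge0$ with
$$\sum_{i\in S}\xi_i\big((M\mathbf r^K)_i-\beta\big)>0\qquad\text{for all cliques }K\subset S\text{ meeting }C.\tag{8}$$

*The Lyapunov function.* For a constant $\kappa>0$ to be chosen, define on $\Delta_S^\circ$
$$\Psi(\mathbf x)=\sum_{i\in S}\xi_i\log x_i-\kappa\log s_C(\mathbf x).$$
This function is unbounded below. Indeed, fix $j\in C$. Taking $K=\{j\}$ in (8) shows that $\xi_i>0$ for some $i\ne j$. We may then let $x_i\to0$ while the other coordinates stay away from zero.

The drift of $\Psi(X)$ is the restriction to $\Delta_S^\circ$ of the following bounded function on $\Delta_S$:
$$h=\begin{cases}\sum_i\xi_ig_i-\kappa\,g_C&\text{where }s_C>0,\\[2pt] \sum_i\xi_ig_i-\kappa\,(g_0-\eta)&\text{where }s_C=0.\end{cases}$$
No member of $S\setminus C$ opposes a member of $S$. Hence $(M\mathbf x)_i\le\eta$ for $i\in C$ whenever $s_C(\mathbf x)=0$. By (3), the lower limit of $g_C$ at such a point is at least $g_0-\eta$. Therefore $h$ is upper semicontinuous.

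If $K$ meets $C$, then $\nu_K(g_C)=0$ by (F3), so $\nu_K(h)<0$ by (6) and (8), whatever the value of $\kappa$. If $K$ misses $C$, then $\nu_K(g_0)-\eta\ge\beta/\omega-\eta>0$, so $\nu_K(h)<0$ once $\kappa$ is large. Fix such a $\kappa$. Then
$$\nu(h)<0\qquad\text{for every stationary law }\nu\text{ on }\partial\Delta_S.\tag{9}$$

*Escape to the boundary.* Let $\varphi_T(\mathbf x)=\mathbb E_{\mathbf x}\int_0^Th(X(t))\,dt$, which is upper semicontinuous by the Feller property. For some $T$ it is negative on all of $\partial\Delta_S$. Otherwise, choose for each integer $T$ a boundary point where $\varphi_T\ge0$. A limit of the corresponding expected occupation measures would be stationary by (F2) and would satisfy $\nu(h)\ge0$, contrary to (9).

By compactness, $\varphi_T\le-\gamma<0$ on a neighborhood of $\partial\Delta_S$. Since $\Psi$ is bounded on compact subsets of $\Delta_S^\circ$, this neighborhood contains $\{\Psi\le v\}$ for some $v$.

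From any point of $\{\Psi\le v\}$, the increment $I=\Psi(X(T))-\Psi(X(0))$ has mean at most $-\gamma$. It has uniformly bounded exponential moments, because the drift and diffusion coefficients of $\Psi(X)$ are bounded. Thus, for a small $\lambda>0$ and some $q<1$,
$$\mathbb E\,e^{\lambda I}\le1-\lambda\gamma+O(\lambda^2)\le q .$$
It follows that $q^{-k}e^{\lambda\Psi(X(kT))}$, stopped when $\Psi(X(kT))$ first exceeds $v$, is a nonnegative supermartingale. From a point with $\Psi<v-1$, it is ever stopped with probability at most $e^{-\lambda}$. On the complementary event it stays bounded almost surely, so $\Psi(X(kT))\to-\infty$.

The set $\{\Psi<v-1\}$ is nonempty and open, so it has positive $\nu_S$-measure. Hence the stationary sequence $\Psi(X(kT))$, with $X(0)\sim\nu_S$, tends to $-\infty$ with positive probability. This is impossible, which proves the first assertion. The others follow from (F1), (F2) and (6). □

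Theorem 1 treats the two properties of a group differently. Internal coherency holds at almost all times. External incoherency holds on average: by (7), no element gains against the mixture of cliques that the process visits. When that mixture consists of one clique, the clique is saturated.

### 3.2. Arbitrary affinities

We now remove the noise and let $B$ be any real matrix. In the symmetric case $\mathbf x'B\mathbf x$ increases along (1). The next result is a substitute that needs no symmetry. Its tool, Liouville's formula, is classically used to derive a trace condition for permanence [10]. Here we apply it to trajectories that may approach the boundary. Put
$$D_T=\int_0^T\Big(\mathbf x'B\mathbf x-\sum_ib_{ii}x_i\Big)dt .$$

**Theorem 2** *For every real $n\times n$ matrix $B$ and almost every starting point in $\Delta$, the solution of (1) satisfies*
$$D_T\ge-(n+1)\log T-O(1)\qquad\text{as }T\to\infty .$$

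**Proof.** In the coordinates $u_i=\log(x_i/x_n)$, $i<n$, the dynamics is $\dot u_i=(B\mathbf x)_i-(B\mathbf x)_n$. These velocities are bounded by a constant $L$, and the divergence is
$$\operatorname{tr}\big(B(\operatorname{diag}\mathbf x-\mathbf x\mathbf x')\big)=\sum_ib_{ii}x_i-\mathbf x'B\mathbf x.\tag{10}$$
Hence the time-$T$ map has Jacobian $e^{-D_T}$. It maps a unit cube $Q$ injectively into a cube of side $1+2LT$, so
$$\int_Qe^{-D_T}\,d\mathbf u\le(1+2LT)^{n-1}.$$
By Markov's inequality, the part of $Q$ on which $e^{-D_T}>T^2(1+2LT)^{n-1}$ has measure at most $T^{-2}$. The Borel–Cantelli lemma gives the bound along the integers, almost everywhere in $Q$. Finally, $D_T$ is Lipschitz in $T$, and countably many cubes cover $\mathbb R^{n-1}$. □

Thus, with constant self-affinity $\alpha$, the long-run average affinity within the population is at least $\alpha$ from almost every start, however complicated the trajectory. Equality holds when $B-\alpha\mathbf 1\mathbf 1'$ is antisymmetric.

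## 4. Evolving towards a stable group

In this section the affinities are binary, and we ask when the process settles on one group. We first show that, under the condition of Theorem 1, the noise-free dynamics has no spurious stable equilibrium, limit cycle or chaotic set inside any open face.

**Theorem 3** *Let $B$ be binary, with $1/2<\alpha<1$ and $\theta<1$, and consider (1).*

1. *A nonempty compact invariant set contained in an open face is Lyapunov stable if and only if it equals $\{\mathbf x^K\}$ for a saturated clique $K$.*
2. *For almost every starting point, if the trajectory converges, then its limit is $\mathbf x^K$ for a saturated clique $K$.*

**Proof.** Let $S$ be a non-clique and $C=C(S)$. On $\Delta_S^\circ$, the value $(M\mathbf x)_i$ for $i\in C$ depends only on the coordinates in $C$. Hence $\mathbf z=(x_i/s_C)_{i\in C}$ obeys the replicator equations of the game restricted to $C$, in the time $\tau=\int s_C\,dt$.

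Take a forward trajectory that stays in a compact subset of $\Delta_S^\circ$. All $\log x_i$, $i\in S$, are bounded, so any limit $\mathbf p$ of its time averages satisfies $(M\mathbf p)_i=c$ on $S$ for some $c>0$. Lemma 1, applied to $\beta\mathbf p/c$, gives $c/s_C(\mathbf p)\ge\beta/\theta$. Since $\log z_i$ is bounded for $i\in C$, we also have $\int\mathbf z'M\mathbf z\,d\tau=\int(M\mathbf x)_i\,dt+O(1)$. Therefore
$$\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau\mathbf z'M\mathbf z\ \ge\ \frac\beta\theta>\beta.\tag{11}$$
By Theorem 2 for the restricted game, (11) holds only for a null set of initial values of $\mathbf z$. A Lyapunov stable compact set in $\Delta_S^\circ$ would yield an open set of such values, so none exists.

At a rest point in $\Delta_S^\circ$, (10) and (11) show that the linearized equation for $\mathbf z$ has positive trace. This equation is a quotient of the linearization of (1) on the face. Hence the rest point has an eigenvalue with positive real part.

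Now let $S$ be a clique. The function $\sum_{i\in S}\log x_i$ has derivative $\beta(|S|\,\|\mathbf x\|^2-1)$, which is positive except at $\mathbf x^S$. So $\{\mathbf x^S\}$ is the only nonempty compact invariant subset of $\Delta_S^\circ$. If $S$ is saturated, $\mathbf x^S$ is an ESS and hence asymptotically stable [10]. If not, an unopposed outsider contributes the eigenvalue $\beta/|S|>0$. This proves the first part.

We have also shown that every rest point other than those of saturated cliques is linearly unstable. By the center-stable manifold theorem [15], it has a neighborhood whose forward-trapped points lie in a submanifold of positive codimension. Countably many such neighborhoods cover all these rest points. A trajectory converging to one of them lies in one of these null sets at some integer time. The flow preserves null sets, so the second part follows. □

Convergence cannot hold for every digraph, since there may be no saturated clique. Call $(j,i)\in E$ a *one-way edge* if $(i,j)\notin E$. The next theorem shows that, with noise, convergence can fail only if the one-way edges contain a directed cycle. Acyclicity of invasions is used for a different purpose, to certify coexistence, in [9].

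**Theorem 4** *Let $B$ be binary, $0<\alpha<1$ and $\sigma>0$, and suppose that the one-way edges of $G$ form no directed cycle. Then, from every interior starting point of (2), almost surely there is a saturated clique $K$ such that*
$$X_i(t)\to0\ \text{ for all } i\notin K,\qquad\frac1T\int_0^TX(t)\,dt\to\mathbf x^K .$$

**Proof.** Number the elements so that $j<i$ for every one-way edge $(j,i)$, and define the *rank* of a clique $K$ as $\sum_{k\in K}2^k$. Suppose that all of $K$ supports some $v\notin K$. Adding $v$ and deleting the members it opposes gives a clique of higher rank, since the deleted members are all smaller than $v$.

Let $\mathcal E$ be the event that $X_i\to0$ outside some saturated clique, and let $f(\mathbf x)=\mathbb P_{\mathbf x}(\mathcal E)$. The martingale $f(X(t))$ converges to the indicator of $\mathcal E$. To prove that $\mathcal E$ is almost sure, it therefore suffices to show that $f$ is bounded away from zero on the interior.

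Suppose it is not. Let $Z$ be the set of limits of interior sequences $\mathbf x_m$ with $f(\mathbf x_m)\to0$. It is closed and nonempty. For any stopping time $\tau$,
$$f(\mathbf x_m)\ge\mathbb E_{\mathbf x_m}\big[f(X(\tau));\ \tau<\infty\big].\tag{12}$$
Taking $\tau=1$ and using (F1), we see that if $Z$ contains a point with support $S$, then it contains all of $\Delta_S$. In particular, $Z$ contains a vertex of $\Delta$.

Choose a clique $K$ of highest rank with $\mathbf x^K\in Z$, and a corresponding sequence $\mathbf x_m\to\mathbf x^K$. Let $F$ be the set of outsiders supported by all of $K$, and $R$ the set of remaining outsiders. With a bar denoting the average over $K$, put
$$\rho_k=Y_k-\bar Y\quad(k\in K),\qquad y_i=Y_i-\bar Y\quad(i\notin K).$$
Then $X_i\le e^{y_i}$. As $m\to\infty$, we have $\rho(0)\to0$ and $y_i(0)\to-\infty$. Let $\tau$ be the first time at which $y_i=0$ for some $i\in F$, with $\tau=\infty$ if $F$ is empty.

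*A reference process.* Replace the drift $BX$ in (2) by $B\mathbf z$, where $\mathbf z$ is $X$ restricted to $K$ and normalized. The resulting process has three properties.

- The process $\rho$ is an autonomous gradient diffusion on $\sum_k\rho_k=0$, with the convex, linearly growing potential $\beta\log\sum_ke^{\rho_k}$. It has an ergodic stationary version, in which $\mathbf z$ has mean $\mathbf x^K$ by symmetry. By convexity, two solutions driven by the same noise never move apart. Hence $\rho(t)$ is tight, uniformly in $t$ and $m$.
- For $i\in F$, we have $y_i(t)=y_i(0)+\beta t/|K|+\sigma(W_i-\bar W)(t)$. These processes are independent of $\rho$, which is driven by $(W_k-\bar W)_{k\in K}$. If $F\neq\emptyset$, then $\tau$ is finite and $\rho(\tau)$ is tight. Moreover, $\mathbb E\int_0^\tau e^{y_i}dt\le|K|/\beta$, because the expected occupation density of a drifted Brownian motion is at most the reciprocal of its drift.
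- For $i\in R$, choose $k\in K$ opposing $i$. The drift of $y_i$ is at most $\beta/|K|-z_k$, whose stationary mean is $-\alpha/|K|$. The identity
$$\beta\int_0^t\big(z_k-1/|K|\big)=\rho_k(0)-\rho_k(t)+\sigma(W_k-\bar W)(t)$$
and the coupling above bound the difference between $\int_0^tz_k$ and its stationary counterpart by a finite random variable, uniformly in $t$ and $m$. By the ergodic theorem, $\sup_t\big(y_i(t)-y_i(0)+\alpha t/(2|K|)\big)$ is tight in $m$.

The two drifts differ by $\mathbf d=B(X-\mathbf z)$, and $\|\mathbf d\|^2$ is at most a constant times $\sum_{i\notin K}e^{y_i}$. Hence there is a constant $H$ such that, for large $m$, the following conditions hold together with reference probability at least $1/2$:

1. $\int_0^\tau\|\mathbf d\|^2dt<H$.
2. If $F=\emptyset$, then all $y_i\to-\infty$.
3. If $F\ne\emptyset$, then $\tau<\infty$, $\|\rho(\tau)\|\le H$, and all $y_i(\tau)\le0$.

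*Return to the true process.* Restore the drift $\mathbf d$ until time $\tau$, or until $\int\|\mathbf d\|^2$ reaches $H$ if that comes first. The Girsanov density $\Lambda$ satisfies $\mathbb E_{\rm ref}\,\Lambda^{-1}\le e^{H/\sigma^2}$. By the Cauchy–Schwarz inequality, conditions 1–3 hold for (2) with probability at least $c=e^{-H/\sigma^2}/4$.

If $F=\emptyset$, then $K$ is saturated and $f(\mathbf x_m)\ge c$, a contradiction. Otherwise, under condition 3, the coordinates of $X(\tau)$ in $K\cup\{v\}$ are bounded away from zero for some $v\in F$. By (12), after passing to a subsequence, $Z$ contains a point whose support includes $K\cup\{v\}$. It therefore contains the characteristic vector of a clique of higher rank, again a contradiction. Thus $\mathcal E$ is almost sure.

Finally, let $K$ be the saturated clique given by $\mathcal E$. Every limit $\nu$ of the occupation measures is a mixture of laws $\nu_J$ with $J\subseteq K$. By (F3), $\nu_J$ has mean $\mathbf x^J$, and $\nu_J(g_i)$ equals $0$ for $i\in J$ and $\beta/|J|$ for $i\in K\setminus J$. Since $\nu(g_i)\le0$ for all $i$, we get $\nu=\nu_K$. □

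## 5. Examples

**Neighborhood graphs.** Let $d$ be a symmetric dissimilarity, give each element a radius $R_j$, and let $j$ support $i$ when $d(i,j)\le R_j$. Nearest-neighbor graphs, with ties included, are of this form. A one-way edge $(j,i)$ forces $R_i<R_j$, so Theorem 4 applies regardless of the number of elements or the size of the groups. It also applies to the four-vertex example of [16], where the noisy process selects the smaller clique $\{c,d\}$ with probability one.

**The directed triangle.** Here $\omega=1$, so (4) is exactly the range $1/2<\alpha<1$ of [16]. No clique is saturated, so the mixture in Theorem 1 cannot be replaced by a single clique. For $\alpha<1/2$, every pair has $b_{ij}+b_{ji}-b_{ii}-b_{jj}=1-2\alpha>0$, and (2) has a Dirichlet stationary law on the open triangle [8]. Thus the threshold $1/2$ cannot be lowered when $\omega=1$.

**Graphs without doubly-linked pairs.** For binary affinities with $\omega=1$ and $1/2<\alpha<1$, the noise can be dispensed with. In this case $\mathbf x'B\mathbf x-\alpha\le-(\alpha-\frac12)(1-\|\mathbf x\|^2)$. Theorem 2 then gives $\int_0^T(1-\|\mathbf x\|^2)\,dt=O(\log T)$ from almost every start, so the population spends all but a logarithmic amount of time near the vertices.

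## 6. Conclusions

In this paper we proved a dynamic counterpart of the correspondence between ESS's and cliques. On any digraph, with a self-affinity determined by the size of its largest clique, noisy selection prevents incompatible elements from coexisting for a positive fraction of the time. For binary affinities without cycles of one-way edges, it finds an ESS with probability one, for every $\alpha\in(0,1)$.

Two questions remain open. We do not know whether Theorem 1 holds on the whole range $1/2<\alpha<1$ when $\omega\ge2$. For such graphs we have also not proved concentration on cliques for almost every noise-free trajectory, since Theorem 3 covers only convergent trajectories and stable sets inside an open face.
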